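# Checkpoint-Conservative Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative online learner never lets its cumulative loss exceed $1+\alpha$ times that of a fixed default strategy. In deployment the default does not stay fixed, since any model the learner has used could have been frozen and kept. We study learners that are conservative with respect to each of their own past decisions, and ask which notions of regret they can minimize. We assume a convex body, bounded Lipschitz convex losses bounded away from zero, and a known horizon. The constraint must hold almost surely for the realized decisions. For every $\alpha>0$, we obtain $\mathcal O(\sqrt T)$ regret against all affine deviations, with a constant exponential in a power of $1/\alpha$. We also obtain sublinear regret against all 1-Lipschitz deviations, in any norm. Both boundaries are sharp. In dimension at least two and for small $\alpha$, an adaptive adversary forces linear regret on every such learner against a single deviation. Its Lipschitz constant can be arbitrarily close to 1, and on a Euclidean ball it can be quadratic. Under the Brier score, the constraint allows smooth calibration with two outcomes and, for small $\alpha$, rules it out with three.

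**Keywords:** online learning · conservativeness · swap regret · calibration

## 1 Introduction

Online Convex Optimization (OCO) lets a model keep learning after deployment, at the risk of performing worse than the model it replaces. Bernasconi-de-Luca, Vittori, Trovò and Restelli [2] control this risk by requiring the cumulative loss to stay, at every round, within a factor $1+\alpha$ of that of a default parameter. Their meta-algorithm enforces the constraint without changing the order of the regret. They ask whether the default can be allowed to vary over time.

A natural source of time-varying defaults is the learner itself. After a year of training, a spam filter may be far ahead of its initial version. The constraint of [2] then allows it to give back the whole gain. Its operator, however, would compare it with last month's filter, which could have been kept. We therefore require that, for all rounds $s\le t$, the loss on $[s,t]$ be at most $1+\alpha$ times the loss of the parameter played at round $s$. We call such a learner *checkpoint-conservative*.

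For ordinary regret this requirement is mild: gradient descent with a small constant step satisfies it. Correlated equilibria and calibrated forecasts need more. There the learner must compete with *deviations*, that is, maps $\phi$ that replace each decision $\theta_t$ with $\phi(\theta_t)$. The standard algorithms play a fixed point of a mixture of deviations, and reaching that point may require moving to worse decisions. It is thus unclear whether these goals survive the constraint. We show that some survive at the optimal order in $T$, while others become impossible. Our contributions are:

- the *Conservative Resolvent* (CR) algorithm, which is checkpoint-conservative at any given level $\alpha>0$ and has regret $\mathcal O(\sqrt T)$ against all affine deviations (Theorems 3 and 4). This includes swap regret over finitely many actions;
- a checkpoint-conservative algorithm with sublinear regret against all 1-Lipschitz deviations, for any norm and convex body (Corollary 2);
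- a linear lower bound for every checkpoint-conservative learner, for small $\alpha$ and an adaptive adversary, which persists under an additive allowance of order $1/\alpha$ (Theorem 1). The same argument excludes calibration with three outcomes (Theorem 5).

For dimension $d\ge2$ and sufficiently small fixed $\alpha$, the resulting picture is the following.

| Deviations | Minimax regret under the constraint |
|---|---|
| affine, on any convex body | $\Theta(\sqrt T)$ |
| quadratic, on a Euclidean ball | $\Theta(T)$ |
| $\Lambda$-Lipschitz with $\Lambda\le1$ | $o(T)$ |
| $\Lambda$-Lipschitz with $\Lambda>1$ | $\Theta(T)$ |

The obstruction comes from the checkpoints. With one fixed default, every finite family of continuous deviations admits regret $\mathcal O(\sqrt T)$ (Proposition 1).

## 2 Background

The anytime constraint of [2] originates in conservative bandits [24]. Regret to one favored strategy is studied in [10,17,21], and more recently in [14,19]. In these works the protected strategy is supplied from outside. Strongly adaptive algorithms [8] compete with every parameter on every interval, but their bounds do not give our constraint on short intervals.

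Comparing a learner with its earlier versions is the aim of monotone policy improvement [16] and of monotone learning [4]. In particular, [4] shows that any classification algorithm can be made monotone on i.i.d. data. Our constraint is an adversarial counterpart of these requirements.

The fixed-point approach to regret against deviations is developed in [3,13,23], and affine deviations on general bodies are treated in [9]. Cai et al. [5] show that gradient descent already controls proximal deviations. The closest work to our lower bound is by Soleymani, Farina and Jaillet [22], who characterize the smooth deviations controlled by a given mirror descent method. Their lower bounds concern that update rule. Ours holds for every algorithm satisfying the constraint, with arbitrary memory and randomization.

Our first algorithm uses a hierarchy of time scales in which each level corrects a slower one. This idea is due to Dagan et al. [7] and Peng and Rubinstein [20], whose algorithms randomize among the levels and restart them. We couple the levels in one convex set and play only the fastest. Our second algorithm uses classical properties of resolvents [6] to turn a fixed accuracy into the rate $\sqrt T$.

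## 3 Problem Formulation

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\|\cdot\|$ be a norm. At each round $t\in[T]$ the learner plays $\theta_t\in\Theta$ and suffers a convex differentiable loss $f_t:\Theta\to[\epsilon_l,\epsilon_u]$. It then observes $g_t:=\nabla f_t(\theta_t)$. The horizon is known, and the adversary may choose $f_t$ using $\theta_1,\dots,\theta_{t-1}$.

We normalize so that $\Theta$ has diameter 1 and gradients have dual norm at most 1. We assume $\epsilon_l>0$ and $\epsilon_u\ge\epsilon_l+1$, so that every 1-Lipschitz linear function is admissible after a shift. Euclidean norms are written $|\cdot|$.

The regret against a deviation $\phi:\Theta\to\Theta$ is

$$R_T(\phi):=\sum_{t=1}^T\big[f_t(\theta_t)-f_t(\phi(\theta_t))\big]\le\sum_{t=1}^T\langle g_t,\theta_t-\phi(\theta_t)\rangle .$$

Constant deviations give the ordinary regret.

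**Definition 1.** *An algorithm is* checkpoint-conservative *at level $\alpha>0$, with cushion $B\ge0$, if it starts at the default $\theta_1=\tilde\theta$ and, against every adversary, almost surely satisfies*

$$\sum_{k=s}^t f_k(\theta_k)\le(1+\alpha)\sum_{k=s}^t f_k(\theta_s)+B\qquad\text{for all }1\le s\le t\le T. \tag{1}$$

The cushion is zero unless stated otherwise. The case $s=1$ is the constraint of [2]. Put $\beta:=\min\{1,\alpha\epsilon_l\}$. By convexity, a sufficient condition for (1) is

$$\sum_{k=s}^t\langle g_k,\theta_k-\theta_s\rangle\le\beta(t-s+1)+B\qquad\text{for all }s\le t. \tag{2}$$

We first identify deviations that no such algorithm can handle. Their fixed points lie behind a ring on which the deviation points outward.

**Definition 2.** *A deviation $\phi$ is* repelling *if there are an affine map $\Pi:\mathbb R^d\to\mathbb R^2$ with $|\Pi\tilde\theta|\ge2$ and a Lipschitz field $V:\Pi\Theta\to\mathbb R^2$ such that $\Pi\phi(x)=\Pi x+V(\Pi x)$ on $\Theta$, and*

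$$V(y)\ne0\ \text{ if }|y|\ge2,\qquad\langle V(y),y\rangle>0\ \text{ if }1\le|y|\le2 .$$

**Theorem 1.** *Let $\phi$ be repelling. There is $c>0$, depending only on $\Theta$, the norm, $\tilde\theta$ and $\phi$, with the following property. If $\alpha\epsilon_u(1+B)\le c$ and $T\ge(1+B)^2/c$, then an adaptive adversary with affine losses forces $R_T(\phi)\ge cT$ almost surely on every algorithm that is checkpoint-conservative with cushion $B$.*

*Proof.* Let $y_t:=\Pi\theta_t$. The adversary chooses unit vectors $a_t\in\mathbb R^2$ and uses $f_t(x)=\text{const}-\nu\langle a_t,\Pi x\rangle$, where $\nu>0$ is small enough to make these losses admissible. Then $R_T(\phi)=\nu\sum_t\langle a_t,V(y_t)\rangle$. With $B':=B/\nu$ and $h:=2\alpha\epsilon_u/\nu$, Equation (1) gives

$$\sum_{k=s+1}^t\langle a_k,y_s-y_k\rangle\le B'+h(t-s)\qquad\text{for all }s<t. \tag{3}$$

Define $a(y):=V(y)/|V(y)|$ if $|y|\ge2$, and $a(y):=y/|y|$ if $1\le|y|<2$. By compactness, $\langle a(y),V(y)\rangle\ge c_0$ for some $c_0>0$ whenever $|y|\ge1$. Fix $\sigma\in(0,1/2]$ with $\mathrm{Lip}(V)\sqrt{14\sigma}\le c_0/2$, and let $M:=\lceil4(1+B')/\sigma\rceil$.

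For $c$ small enough we have $132hM\le\sigma$. Lemma 4 in Appendix A then shows that, almost surely,

$$|y_t-y_s|<\sigma\qquad\text{whenever }0<t-s\le M\text{ and }t\le T':=T-32M^2. \tag{4}$$

*The adversary.* It plays $a_1=a(y_1)$ and divides the later rounds into episodes. An episode with *anchor* $s$ covers rounds $s+1,\dots,e$ and uses $a_t=a(y_s)$ throughout. The first anchor is 1, and $e$ anchors the next episode. There are two kinds of episode:

- if $|y_s|\ge2$, the episode is *free* and $e=s+1$;
- if $|y_s|<2$, the episode is a *hold*, and $e$ is the first later round with $|y_e|\ge|y_s|+\sigma$.

We truncate the last episode at $T'$ and play arbitrarily afterwards. A free episode ends at radius at least $2-\sigma$, and a completed hold increases the radius. Hence every anchor satisfies $|y_s|\ge1$.

*The learner stays near the anchor.* During a hold, (4) gives $|y_t|\le|y_s|+2\sigma$. Therefore

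$$|y_t-y_s|^2=|y_t|^2-|y_s|^2+2|y_s|\langle a_t,y_s-y_t\rangle\le10\sigma+2|y_s|\langle a_t,y_s-y_t\rangle .$$

By (4), a completed hold lasts more than $M$ rounds. On any hold of length $n\ge M$, the right side of (3) is at most $\sigma n$. So the average of $|y_t-y_s|^2$ over such a hold is at most $14\sigma$. The same bound is immediate for a free episode.

By Jensen's inequality, the average of $\langle a_t,V(y_t)\rangle$ over each of these episodes is at least $c_0-\mathrm{Lip}(V)\sqrt{14\sigma}\ge c_0/2$. They cover all but $34M^2$ rounds, and each remaining round contributes at least $-\max|V|$. Since $M=\mathcal O(1+B)$, the claim follows. ∎

**Corollary 1.** *Let $d\ge2$ and $\Lambda>1$. For every $\Theta$, norm and default, there is a repelling $\Lambda$-Lipschitz deviation. If $\Theta$ is a Euclidean ball, it can be chosen to be a polynomial map of degree two.*

*Proof.* If $\chi$ is repelling and Lipschitz, then $(1-\tau)\,\mathrm{id}+\tau\chi$ is repelling, and it is $\Lambda$-Lipschitz for small $\tau>0$. So it suffices to construct $\chi$.

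*General bodies.* Identify $\mathbb R^2$ with $\mathbb C$ and let

$$V_0(y):=e^{i\omega(|y|)}y, \tag{5}$$

where $\omega=0$ on $[0,2]$, $\omega=\pi$ on $[4,\infty)$, and $\omega$ is linear in between. This field satisfies the two conditions in Definition 2, and $|y+V_0(y)|\le8$ everywhere.

Take a plane through $\tilde\theta$ and a different, interior point of $\Theta$, which we use as origin. Scale its coordinates so that $|\tilde\theta|\ge2$ and the disc of radius 8 lies in $\Theta$. Let $\Pi$ be the orthogonal projection onto this plane, and put $\chi(x):=\Pi x+V_0(\Pi x)$.

*Balls.* Choose coordinates in which $\Theta$ is the unit ball and $\tilde\theta$ lies on the nonpositive first axis. For $p=(x_1,x_2)$, let

$$v_\mu(p):=\big(-(1+\tfrac{p_2}2)p_2,\ (1+\tfrac{p_2}2)p_1+|p|^2-1\big)-\mu p .$$

The only zero of $v_0$ in the unit disc is $(\zeta,0)$, where $\zeta=(\sqrt5-1)/2$. The Jacobian there has trace $\zeta/2>0$ and determinant $\sqrt5>0$. Hence, for small $\mu>0$, the field $v_\mu$ has a unique zero $p^*$ in the disc, close to $(\zeta,0)$, and both eigenvalues at $p^*$ have positive real part.

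By Lyapunov's theorem, there is an invertible $S$ such that $\langle Sv_\mu(p),S(p-p^*)\rangle>0$ for $p\ne p^*$ near $p^*$. Let $\Pi x$ be a large multiple of $S(p-p^*)$, and put $\chi(x):=(p+\tau v_\mu(p),0,\dots,0)$. For small $\tau>0$,

$$1-|p+\tau v_\mu|^2=(1-|p|^2)(1+2\tau p_2)+2\tau\mu|p|^2-\tau^2|v_\mu|^2\ge0 .$$

So $\chi$ maps $\Theta$ into itself, and it is repelling and quadratic. ∎

## 4 The Conservative Resolvent Algorithm

We first construct a checkpoint-conservative learner whose average regret against 1-Lipschitz deviations is small on every long interval. We then use it, at a fixed accuracy, as the subroutine of CR.

### 4.1 The Conservative Tower

Choose coordinates and $\kappa\ge1$ so that $\tilde\theta=0$, $\|x\|\le|x|\le\kappa\|x\|$, and $\Theta$ contains the $\|\cdot\|$-ball of radius $1/\kappa$ around some point $\bar x$. In particular $|g_t|\le1$.

Fix $\gamma\in(0,1/2]$, let $q:=1-\gamma$, and let $m$ be the least integer with $q^{m-1}\le\gamma$. Then $q^{m-1}>\gamma/2$. Where [2] confines the decision to one ball around the default, we use a chain of shrinking balls.

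**Definition 3.** *With $x^0:=0$, the* conservative tower *is the convex set*

$$\mathcal K:=\{(x^1,\dots,x^m)\in\Theta^m:\ \|x^j-x^{j-1}\|\le q^{j-1}\text{ for all }j\in[m]\}.$$

On this set, a 1-Lipschitz deviation can be imitated by a map in which each level depends only on the previous one.

**Lemma 1.** *Let $\phi$ be a 1-Lipschitz deviation, and define $\hat\phi(x)^j:=q\,\phi(x^{j-1})$. Then $\hat\phi(\mathcal K)\subseteq\mathcal K$, and $\|\hat\phi(x)^m-\phi(x^m)\|\le2\gamma$ on $\mathcal K$. Moreover, $\mathcal K$ contains every $u$ with $\max_j\|u^j-\bar x\|\le\rho:=\gamma/(4\kappa)$.*

*Proof.* Each $\hat\phi(x)^j$ lies in $\Theta$ because $0\in\Theta$. The constraint for $j=1$ is automatic. For $j\ge2$,

$$\|\hat\phi(x)^j-\hat\phi(x)^{j-1}\|\le q\|x^{j-1}-x^{j-2}\|\le q^{j-1}.$$

Next, $\|q\phi(x^{m-1})-\phi(x^m)\|\le\gamma+q^{m-1}\le2\gamma$. The last claim follows from $\rho\le1/\kappa$ and $2\rho<q^{m-1}$. ∎

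*Tower Descent* (TD) is projected gradient descent [25] on $\mathcal K$, with widely separated step sizes. Let $A:=4\kappa^3/\gamma^2$ and $\eta_j:=\gamma A^{j-m}$. Starting from $x_1=0$, TD plays $\theta_t:=x_t^m$ and sets

$$x_{t+1}:=\arg\min_{x\in\mathcal K}\ \langle g_t,x^m\rangle+E(x,x_t),\qquad E(u,x):=\sum_{j=1}^m\frac{|u^j-x^j|^2}{2\eta_j}.$$

On $\mathcal K\times\mathcal K$ we have

$$E\le H:=\kappa^2/\eta_1=(\kappa/\gamma)^{\mathcal O(\gamma^{-1}\log(1/\gamma))}.$$

**Theorem 2.** *On every interval $I=[s,t]$, and for every 1-Lipschitz deviation $\phi$, TD satisfies*

$$\sum_{k\in I}\langle g_k,\theta_k-\theta_s\rangle\le\gamma|I|, \tag{6}$$

$$\sum_{k\in I}\langle g_k,\theta_k-\phi(\theta_k)\rangle\le4\gamma|I|+2H. \tag{7}$$

*Proof.* Let $\Delta_k:=x_{k+1}-x_k$. The optimality condition of the update is

$$0\le\langle g_k,u^m-x_{k+1}^m\rangle+\sum_j\eta_j^{-1}\langle\Delta_k^j,u^j-x_{k+1}^j\rangle\qquad\text{for all }u\in\mathcal K. \tag{8}$$

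Taking $u=x_k$ gives $|\Delta_k^m|\le\gamma$. The sum in (8) is at most $E(u,x_k)-E(u,x_{k+1})$, so

$$\langle g_k,\theta_k-u^m\rangle\le\gamma+E(u,x_k)-E(u,x_{k+1}). \tag{9}$$

Summing with $u=x_s$ proves (6).

Next we bound the movement of all levels. By Lemma 1, we may use $u^j=\bar x-\rho\Delta_k^j/|\Delta_k^j|$ in (8), with $u^j=\bar x$ when $\Delta_k^j=0$. Writing $\bar u:=(\bar x,\dots,\bar x)$, we get

$$\rho\sum_j\eta_j^{-1}|\Delta_k^j|\le1+E(\bar u,x_k)-E(\bar u,x_{k+1}).$$

Consequently,

$$\sum_{k\in I}\sum_j\eta_j^{-1}|\Delta_k^j|\le(|I|+H)/\rho. \tag{10}$$

Now let $u_k:=\hat\phi(x_k)\in\mathcal K$. Its first level is constant, and $|u_{k+1}^j-u_k^j|\le\kappa|\Delta_k^{j-1}|$ for $j\ge2$. Since $\Theta$ has Euclidean diameter at most $\kappa$ and $\eta_j=A\eta_{j-1}$,

$$|E(u_{k+1},x_{k+1})-E(u_k,x_{k+1})|\le\frac{\kappa^2}{A}\sum_{j<m}\eta_j^{-1}|\Delta_k^j| .$$

Sum (9) with $u=u_k$, and use (10) and $\kappa^2/(A\rho)=\gamma$. This gives

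$$\sum_{k\in I}\langle g_k,\theta_k-u_k^m\rangle\le\gamma|I|+H+\gamma(|I|+H).$$

By Lemma 1, replacing $u_k^m$ with $\phi(\theta_k)$ costs at most $2\gamma|I|$, which proves (7). ∎

**Corollary 2.** *Fix $\Theta$, the norm, $\epsilon_l>0$ and $\alpha>0$. There is a deterministic checkpoint-conservative algorithm with regret $\mathcal O\big(T(\log\log T)^2/\log T\big)$, uniformly over all 1-Lipschitz deviations.*

*Proof.* Take $\gamma=C(\log\log T)^2/\log T$ with $C$ large. For large $T$ we have $H\le\sqrt T$ and $\gamma\le\min\{\beta,1/2\}$, so (2), (6) and (7) apply. For smaller $T$, always play the default. ∎

### 4.2 Description of the CR Algorithm

In the rest of this section, $\|\cdot\|$ is the norm with unit ball $\Theta-\Theta$. The diameter is still 1 and gradients still have dual norm at most 1. Every map in the set $\Phi_{\rm aff}$ of affine deviations is now 1-Lipschitz. We write $\|\phi\|_\infty:=\max_{x\in\Theta}\|\phi(x)\|$.

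For $\phi\in\Phi_{\rm aff}$ and $\lambda>0$, the *resolvent* $J_{\lambda,\phi}x$ is the unique $\theta\in\Theta$ satisfying

$$\theta-\phi(\theta)=\lambda(x-\theta). \tag{11}$$

Explicitly, $J_{\lambda,\phi}=\sum_{k\ge0}\lambda(1+\lambda)^{-k-1}\phi^k$. Hence resolvents belong to $\Phi_{\rm aff}$, and resolvents of the same $\phi$ commute.

**Lemma 2.** *For $\phi,\phi'\in\Phi_{\rm aff}$ and $\lambda,\lambda',\delta>0$:*

1. $\|J_{\lambda,\phi}J_{\delta\lambda,\phi}-J_{\delta\lambda,\phi}\|_\infty\le\delta$;
2. $\|J_{\lambda,\phi}-J_{\lambda',\phi'}\|_\infty\le(\|\phi-\phi'\|_\infty+|\lambda-\lambda'|)/\lambda$;
3. *if $\lambda\le\lambda'$, then $J_{\lambda,\phi}\Theta\subseteq J_{\lambda',\phi}\Theta$.*

*Proof.* Since $\phi$ is 1-Lipschitz, (11) gives, for all $x,p\in\Theta$,

$$\lambda\|p-J_{\lambda,\phi}x\|\le\|p-\phi(p)-\lambda(x-p)\| .$$

For the first claim, take $x=p\in J_{\delta\lambda,\phi}\Theta$, for which $\|p-\phi(p)\|\le\delta\lambda$. For the second, take $p=J_{\lambda',\phi'}x$. For the third, $p=J_{\lambda,\phi}x$ is the image under $J_{\lambda',\phi}$ of $p+(\lambda/\lambda')(x-p)\in\Theta$. ∎

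CR works in blocks of $N$ rounds. Its parameters are

$$\delta:=\frac\beta{16},\qquad\gamma:=\frac{\delta^3}5,\qquad N:=\Big\lceil\frac{2H}\gamma\Big\rceil,\qquad\mu:=\frac{\delta(d+1)}2\sqrt{\frac NT},\qquad\lambda_1:=\frac\mu{\delta^5},$$

where $H$ refers to the first of the following two subroutines.

- **The inner learner** is TD on $\Theta\times\Theta$, with accuracy $\gamma$ and default $(\tilde\theta,\tilde\theta)$. It uses the norm $\max\{\|w\|,\|z\|\}$, in which every affine self-map of $\Theta\times\Theta$ is 1-Lipschitz. One may take $\kappa=2d+1$, by John's theorem and the inclusion $K-K\subseteq(n+1)K$ for a convex body $K\subset\mathbb R^n$ with centroid 0.
- **The outer learner** is projected gradient descent on $\Phi_{\rm aff}$ with step $\mu$, started at the identity. It uses a Euclidean norm with $\|\cdot\|_\infty\le|\cdot|\le(d+1)\|\cdot\|_\infty$, which exists by John's theorem.

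For a sequence of vectors $v_t$, write $[v]_b:=\frac1N\sum_{t\in\text{block }b}\langle g_t,v_t\rangle$.

**Algorithm 1** CR

**Require:** level $\alpha$, loss bound $\epsilon_l$, default $\tilde\theta$, horizon $T$

For each block $b=1,2,\dots$:

1. Get $\phi_b$ from the outer learner. Set $J_b\leftarrow J_{\lambda_b,\phi_b}$ and $P_b\leftarrow J_{\delta\lambda_b,\phi_b}$.
2. For each round $t$ of the block:
   - get $(w_t,z_t)$ from the inner learner;
   - play $\theta_t\leftarrow(1-\delta)J_bP_bw_t+\delta P_bz_t$ and observe $g_t$;
   - give the inner learner the pseudo-loss $(w,z)\mapsto\langle g_t,(1-\delta)P_bw+\delta z\rangle$.
3. Set $\Gamma_b\leftarrow[P_bz-z]_b$ and $\lambda_{b+1}\leftarrow\lambda_b+\delta^2\lambda_b(\Gamma_b-\delta)+2\delta^3\lambda_1$.
4. Give the outer learner the loss $\phi\mapsto[\phi(\theta)]_b$.

The set $P_b\Theta$ consists of approximate fixed points of $\phi_b$. The component $w_t$ learns within this set, while $z_t$ searches all of $\Theta$. When $z_t$ finds nothing better, $\lambda_b$ decreases toward the scale $\lambda_1$, and the effect of the inner learner's errors decreases with it. When $z_t$ does find something better, its small share of the decision earns negative regret against $\phi_b$. This pays for enlarging the set again.

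### 4.3 Analysis of the CR Algorithm

Let $y_t:=(1-\delta)P_bw_t+\delta z_t$ for $t$ in block $b$. Lemma 2 gives

$$\|\theta_t-y_t\|\le2\delta. \tag{12}$$

**Lemma 3.** *In every complete block $b$, and for every $u\in\Theta$:*

$$(1-\delta)[P_bw-J_bP_bw]_b\le\delta^3,\qquad-\delta^2\le\Gamma_b\le1, \tag{13}$$

$$[y-P_bu]_b\le\delta^3,\qquad[y-u]_b\le\Gamma_b+\delta. \tag{14}$$

*Proof.* Each pseudo-loss is affine and varies by at most 1 on $\Theta\times\Theta$, so it is 1-Lipschitz. By (7), the inner learner's average regret over the block is at most $5\gamma=\delta^3$ against every affine self-map.

The maps $(w,z)\mapsto(J_bw,z)$ and $(w,z)\mapsto(w,P_bz)$ give (13), since $J_b$ and $P_b$ commute and $\Gamma_b\le1$ trivially. The constant map with value $(u,P_bu)$ gives the first part of (14).

Finally, the maps $(w,z)\mapsto(z,P_bz)$ and $(w,z)\mapsto(w,u)$ give $[y-P_bz]_b\le\delta^3$ and $[z-u]_b\le\delta^2$. Adding $\Gamma_b$ to their sum gives the second part. ∎

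Put $\xi_b:=\delta^2(\Gamma_b-\delta)$, which lies in $[-2\delta^3,\delta^2]$. By induction,

$$\lambda_b\ge\lambda_1,\qquad1+\xi_b\le\lambda_{b+1}/\lambda_b\le1+2\delta^2. \tag{15}$$

The outer losses have gradients of Euclidean norm at most 1, so $\|\phi_{b+1}-\phi_b\|_\infty\le\mu$. Lemma 2 then yields

$$\|P_{b+1}-P_b\|_\infty\le\frac\mu{\delta\lambda_1}+2\delta^2\le3\delta^2. \tag{16}$$

**Theorem 3.** *CR is checkpoint-conservative at level $\alpha$.*

*Proof.* Since $\phi_1$ is the identity, $\theta_1=\tilde\theta$. Fix $s\le t$, let $n:=t-s+1$, and let $a$ be the block containing $s$. By (2), (12) and $\beta=16\delta$, it suffices to prove

$$\sum_{k=s}^t\langle g_k,y_k-y_s\rangle\le12\delta n. \tag{17}$$

**Case $n\le N/\delta$.** Every block $b$ meeting $[s,t]$ has $b-a\le2/\delta$. By (16), the point $(1-\delta)P_bw_s+\delta z_s$ is within $6\delta$ of $y_s$. Applying (6) to the inner learner bounds the left side of (17) by $(\gamma+6\delta)n$.

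**Case $n>N/\delta$.** Let $a+1,\dots,a+r$ be the complete blocks contained in $(s,t]$. Then $rN\le n$, and at most $2N\le2\delta n$ rounds of $[s,t]$ lie outside them. Define

$$u:=P_aw_s,\qquad\bar\lambda:=(1+r\delta^3)\lambda_a,\qquad\Psi_b:=\ln\min\{\lambda_b,(1+2\delta^2)\bar\lambda\}.$$

By (15), we always have $\Psi_{b+1}-\Psi_b\ge\ln(1-2\delta^3)\ge-3\delta^3$. We claim that, for $a<b\le a+r$,

$$[y-u]_b\le5\delta+(\Psi_{b+1}-\Psi_b)/\delta^2. \tag{18}$$

Suppose first that $\lambda_b\ge\bar\lambda$. Then $\lambda_b\ge\lambda_a$ and $\lambda_b\ge r\mu/\delta^2$. By parts 3 and 2 of Lemma 2, the point $u$ is within $r\mu/(\delta\lambda_b)\le\delta$ of $P_b\Theta$. The first part of (14) gives $[y-u]_b\le2\delta$, which implies (18).

Suppose instead that $\lambda_b<\bar\lambda$. By (15), the cap in the definition of $\Psi$ is inactive at both $b$ and $b+1$. Therefore

$$\Psi_{b+1}-\Psi_b\ge\ln(1+\xi_b)\ge\xi_b-\xi_b^2\ge\delta^2(\Gamma_b-2\delta).$$

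The second part of (14) again gives (18).

Since $\Psi_{a+1}\ge\ln\lambda_a-3\delta^3$, we have $\Psi_{a+r+1}-\Psi_{a+1}\le3\delta^2+r\delta^3$. Summing (18),

$$N\sum_{b=a+1}^{a+r}[y-u]_b\le3N+6\delta rN\le9\delta n .$$

Replacing $u$ with $y_s$ costs at most $\delta n$, and the remaining rounds cost at most $2\delta n$. This proves (17). ∎

**Theorem 4.** *For every $\phi\in\Phi_{\rm aff}$, CR satisfies*

$$R_T(\phi)\le\frac{3(d+1)}\delta\sqrt{NT},\qquad\text{where }N=(d/\delta)^{\mathcal O(\delta^{-3}\log(1/\delta))}$$

*does not depend on $T$.*

*Proof.* Since $\phi_b$ is affine, (11) gives

$$\theta_t-\phi_b(\theta_t)=(1-\delta)\lambda_b(P_bw_t-J_bP_bw_t)+\delta^2\lambda_b(z_t-P_bz_t).$$

By (13) and the update of $\lambda_b$,

$$[\theta-\phi_b(\theta)]_b\le\lambda_b(\delta^3-\delta^2\Gamma_b)=\lambda_b-\lambda_{b+1}+2\delta^3\lambda_1 .$$

These terms telescope, and $\lambda_b\ge\lambda_1$. So the linearized regret against the maps $\phi_b$, over all complete blocks, is at most $2\delta^3\lambda_1T=2\mu T/\delta^2$.

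The usual bound for gradient descent [25], applied to the outer learner, gives

$$N\sum_b[\phi_b(\theta)-\phi(\theta)]_b\le\frac{N(d+1)^2}{2\mu}+\frac{\mu T}2 .$$

An incomplete last block contributes at most $\min\{N,T\}\le\sqrt{NT}$. Adding the three contributions and substituting $\mu$ proves the bound. The estimate for $N$ follows from that for $H$. ∎

The order $\sqrt T$ is optimal, because constant maps are affine and ordinary regret is already $\Omega(\sqrt T)$ [1]. For fixed $\beta$, the constant is polynomial in the dimension. Its dependence on $1/\beta$ is exponential, and we do not claim that this dependence is necessary.

## 5 Applications

### 5.1 Finite Games

Let $\Theta$ be a player's simplex of mixed strategies, and let $f_t$ be the expected cost, with costs in $[\epsilon_l,\epsilon_l+1]$. Every rule that swaps pure actions is an affine deviation, so Theorem 4 bounds swap regret.

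Suppose that all players run CR, from arbitrary default strategies and at any fixed $\alpha>0$. The time average of their joint distributions is then an $\mathcal O(T^{-1/2})$-approximate correlated equilibrium [3]. Meanwhile, given the opponents' realized mixed strategies, no player ever pays more than $1+\alpha$ times the expected cost of having kept an earlier strategy.

### 5.2 Probabilistic Forecasting

A forecaster announces a probability vector $\theta_t$, observes a vertex $o_t$ of the simplex, and suffers the Brier loss $f_t(\theta)=|\theta-o_t|^2$. In this subsection we use this loss without a shift. The smooth calibration error, following [15], is

$$\mathrm{Cal}_T:=\sup_W\sum_{t=1}^T\langle o_t-\theta_t,W(\theta_t)\rangle ,$$

where $W$ ranges over 1-Lipschitz fields with $|W|\le1$. It is at most the usual calibration error $\sum_p\big|\sum_{t:\theta_t=p}(o_t-p)\big|$. Without constraints, both can be made sublinear for any finite number of outcomes [11,15].

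**Theorem 5.** *Fix an initial forecast.*

1. *With two outcomes, for every $\alpha>0$ there is a checkpoint-conservative forecaster with $\mathrm{Cal}_T=\mathcal O(\sqrt T+1/\alpha)$.*
2. *With three outcomes, there is $c>0$ such that, for $\alpha\le c$, an adaptive adversary forces $\mathbb E\,\mathrm{Cal}_T\ge cT$ on every checkpoint-conservative forecaster, randomized or not.*

*Proof.* **Two outcomes.** Identify forecasts with $[0,1]$. We use the tracking forecast $\theta_{t+1}=\theta_t+\eta(o_t-\theta_t)$, whose calibration was studied in [18], with $\eta=\min\{\alpha/(1+\alpha),T^{-1/2}\}$. For every $u$,

$$(\theta_{k+1}-u)^2=(1-\eta)(\theta_k-u)^2+\eta(o_k-u)^2-\eta(1-\eta)(o_k-\theta_k)^2 .$$

Summing over $[s,t]$ with $u=\theta_s$ gives (1), because $1/(1-\eta)\le1+\alpha$. If $F'=W$, then

$$\eta W(\theta_t)(o_t-\theta_t)\le F(\theta_{t+1})-F(\theta_t)+\mathcal O(\eta^2).$$

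Hence $\mathrm{Cal}_T=\mathcal O(1/\eta+\eta T)$.

**Three outcomes.** Translate and scale the triangle so that the disc of radius 5 around the origin lies in its interior, and the initial forecast has norm at least 2. Write $y_t$ for the forecasts in these coordinates, and $L$ for the squared diameter. Fix a small $\sigma\in(0,1/2]$ and assume $2\alpha L\le\sigma^2$.

Run the episodes from the proof of Theorem 1 up to round $T$, with the field $V_0$ of (5). At round $t$, draw $o_t$ with mean $5a_t$, independently of $y_t$ given the past.

Each vertex has positive conditional probability. So (1) on $[t-1,t]$ implies, almost surely, $|y_t-o|^2-|y_{t-1}-o|^2\le2\alpha L$ for all three vertices $o$. Averaging with the barycentric coordinates of $y_{t-1}$ gives $|y_t-y_{t-1}|\le\sigma$. As before, all anchors have norm at least 1, and $|y_t|\le|y_s|+2\sigma$ during a hold anchored at $s$.

In a round of such a hold, the conditional mean of $f_t(y_t)-f_t(y_s)$ is

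$$|y_t-y_s|^2+2(5-|y_s|)\langle a_t,y_s-y_t\rangle\ge|y_t-y_s|^2-20\sigma .$$

By (1), the sum of these loss differences over all holds is at most $2\alpha LT$. Let $s(t)$ be the anchor for round $t$, with $s(1)=1$. Taking expectations and including the free rounds,

$$\mathbb E\sum_t|y_t-y_{s(t)}|^2\le(20\sigma+2\sigma^2)T\le21\sigma T. \tag{19}$$

The conditional mean of $\langle o_t-y_t,V_0(y_t)\rangle$ is $G_t(y_t)$, where $G_t(y):=\langle5a_t-y,V_0(y)\rangle$. These functions are uniformly Lipschitz on the triangle. At the anchor $y$ of a hold, $G_t(y)=(5-|y|)|y|\ge1$. At the anchor of a free round, $G_t(y)=5|y|-\langle y,V_0(y)\rangle\ge|y|\ge1$.

By (19), $\mathbb E\sum_tG_t(y_t)\ge(1-\mathcal O(\sqrt\sigma))T\ge T/2$ for small $\sigma$. A fixed positive multiple of $V_0$ is an admissible test field, which proves the claim. ∎

## 6 Conclusions

We studied conservative OCO when each decision becomes an additional default. Under this constraint, affine deviations admit regret of order $\sqrt T$, and 1-Lipschitz deviations admit sublinear regret. In dimension at least two and for small $\alpha$, any larger Lipschitz constant leads to linear regret, as does degree two on a ball. Calibration with three outcomes fails for the same reason.

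Two quantitative questions remain open. The first is whether the constant in Theorem 4 can be made polynomial in $1/\alpha$. The second is the optimal rate for nonlinear 1-Lipschitz deviations in fixed dimension, where we have no lower bound matching Corollary 2.

## A Proofs and Additional Lemmas

The following lemma is used in Theorem 1. A fast move creates two checkpoints that cannot both be honored against random losses.

**Lemma 4.** *Suppose that (3) holds almost surely against every adaptive choice of unit vectors. Let $\sigma>0$ and $M:=\lceil4(1+B')/\sigma\rceil$, and assume $132hM\le\sigma$. Then (4) holds almost surely against every such adversary.*

*Proof.* Let $n:=32M^2$, and suppose that (4) fails with positive probability. On this event, let $t\le T-n$ be the first round at which it fails, and choose $s\in[t-M,t)$ with $\Delta:=|y_t-y_s|\ge\sigma$. By minimality, $|y_k-y_s|\le\Delta$ for all $k\in[s,t]$.

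Modify the adversary so that, in rounds $t+1,\dots,t+n$, it plays $a_k=\varsigma_k(y_t-y_s)/\Delta$ with fresh independent uniform signs $\varsigma_k$. Put

$$X:=\sum_{k=t+1}^{t+n}\varsigma_k,\qquad Z:=\sum_{k=t+1}^{t+n}\langle a_k,y_t-y_k\rangle .$$

Equation (3), for the checkpoints $t$ and $s$, gives

$$Z\le B'+hn,\qquad Z-\Delta X-M\Delta\le B'+h(n+M).$$

Hence $Z+\Delta\max\{0,-X\}\le B'+33hM^2+M\Delta$.

Condition on the history up to round $t$. Then $Z$ has mean zero, because $\varsigma_k$ is independent of $y_k$. Khintchine's inequality gives $\mathbb E\max\{0,-X\}\ge\sqrt{n/8}=2M$. Therefore

$$M\sigma\le M\Delta\le B'+33hM^2\le M\sigma/2,$$

which is a contradiction. ∎

## B A Baseline Approach

The next result shows that Theorem 1 has no analogue for a single default. It also shows that the cushion range in that theorem is tight up to a logarithmic factor, for fixed $\epsilon_l$ and $\epsilon_u$. It combines known tools: fixed points [13,23], the Prod update with several learning rates [12], and unbalanced initial weights [10,21].

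**Proposition 1.** *Fix $\alpha>0$ and a finite family $\Phi$ of continuous deviations. There is a deterministic algorithm with $\max_{\phi\in\Phi}R_T(\phi)=\mathcal O(\sqrt T)$ that satisfies (1) with $B=0$ for $s=1$, and with $B=\mathcal O(\beta^{-1}\log(2T/\beta))$ for all $s$.*

*Proof.* Let $\eta:=\beta/2$. We use the following experts, each with a map $\phi_i$, a weight $\omega_i$ and a rate $\eta_i$.

| Map | Active from round | Initial weight $\omega_i^0$ | Rate $\eta_i$ |
|---|---|---|---|
| constant $\tilde\theta$ | $1$ | $1$ | $\eta$ |
| constant $\theta_s$, for $s\in[T]$ | $s+1$ | $\eta^2/(2T)$ | $\eta$ |
| $\phi\in\Phi$ | $2$ | $\eta^2/(2\lvert\Phi\rvert)$ | $1/(2\sqrt T)$ |

At each round, average the active maps with weights proportional to $\eta_i\omega_i$. Play a fixed point $\theta_t$ of this average, which exists by Brouwer's theorem. Then multiply each active weight by $1+\eta_i\langle g_t,\theta_t-\phi_i(\theta_t)\rangle$.

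The fixed-point equation keeps the total weight equal to $1+\eta^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the linearized regret to expert $i$ over its first $n$ active rounds is at most

$$\eta_in+\eta_i^{-1}\ln\frac{1+\eta^2}{\omega_i^0}.$$

For the default, this is at most $\eta n+\eta\le\beta n$. For a checkpoint, it is at most $\eta n+\eta^{-1}\ln(4T/\eta^2)$. For $\phi\in\Phi$, it is $\mathcal O(\sqrt T\log(2|\Phi|/\beta))$. Equation (2) concludes the proof. ∎
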